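# Knapsack Problems with Class Bounds: Tight Exponents for Pure Dynamic Programs and Linear Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple-class knapsack problem with setups, each class of items has a setup cost, a setup weight, and bounds on the weight selected in it. With integer weights, $N$ binary variables and capacity $W$, the problem takes $O(NW)$ operations when the class bounds are absent. The known dynamic programs for the bounded case are quadratic in $W$. We give one with $O(NW^{3/2})$ operations, and with $O(NW^{2-2^{-d}})$ operations when classes are nested to a fixed depth $d\ge1$. For $N=W^\alpha$ with any fixed $0<\alpha\le 2^{-d}$, we prove that this is optimal in the worst case, up to a factor $W^\varepsilon$, among pure $(\max,+)$ dynamic programs and among linear extended formulations. The lower bound is unconditional. For $N\le W^\varepsilon$, the same exponent of $W$ is needed even without setups. The lower bound does not hold for all algorithms: on polynomially bounded integer data, fast $(\max,+)$-convolution gives a smaller exponent.

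**Keywords:** knapsack problem, setup, class bounds, dynamic programming, extended formulation.

The Multiple-class Binary Knapsack problem with Setups (MBKS) of Michel, Perrot and Vanderbeck [15] has a capacity $W$ and $n$ classes. Class $i$ has a setup cost $f_i$, a setup weight $s_i$, a class weight $w_i$ and bounds $a_i\le b_i$. It holds $n_i$ items, and item $(i,j)$ has profit $p_{ij}$ and weight $m_{ij}w_i$. The model reads

$$
[\text{MBKS}]\qquad
\begin{aligned}
\max\ & \sum_{i,j}p_{ij}x_{ij}-\sum_i f_iy_i\\
\text{s.t. }& \sum_i\Big(s_iy_i+\sum_j m_{ij}w_ix_{ij}\Big)\le W,\\
& a_iy_i\le \sum_j m_{ij}x_{ij}\le b_iy_i &&\forall i,\\
& x_{ij}\le y_i,\quad x_{ij},y_i\in\{0,1\} &&\forall i,j .
\end{aligned}
$$

If a class may contain further classes, we obtain the Nested Knapsack problem with Setups (NKS). An instance is a rooted tree. The root stands for the knapsack, and every other node is an item (a leaf) or a class. Each such node $v$ has a weight $s_v$ and an objective coefficient $p_v$, which is an item profit or the negative of a setup cost. Let $\operatorname{load}(v)=\sum_u s_ux_u$, the sum being over the strict descendants $u$ of $v$, and put $x_{\rm root}=1$. The model is

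$$
[\text{NKS}]\qquad
\begin{aligned}
\max\ & \sum_v p_vx_v\\
\text{s.t. }& \operatorname{load}(\text{root})\le W,\\
& a_vx_v\le\operatorname{load}(v)\le b_vx_v &&\text{for each class } v,\\
& x_u\le x_v,\quad x_u\in\{0,1\} &&\text{for each child } u \text{ of a node } v .
\end{aligned}
$$

We write $N$ for the number of variables. The *depth* $d$ is the largest number of classes on a path from the root. Depth 0 is the standard knapsack problem, and MBKS has depth 1. Throughout, we make

**Assumption 1** *(restrictive) Weights, multiplicities and bounds are nonnegative integers, and $W$ and the $w_i$ are positive integers.*

Model MBKS is a pricing problem in branch-and-price for cutting stock [15, 21]. Bounds on the weight of a class also appear in nested knapsack problems [5] and in fairness constraints [16].

The thesis of [15] is that these models are only a little harder than the standard knapsack problem. Without class bounds, its dynamic program matches Bellman's $O(NW)$ bound [3]. Linear dependence on $W$ is also known for precedence and automaton constraints on trees [10, 12]. With class bounds, the recursion of [15] takes $O(\sum_i n_ib_i+nW\max_i b_i)$ operations, which is quadratic in $W$ in the worst case.

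The reformulation as a multiple-choice knapsack [4, 15] meets the same difficulty, since each class yields up to $W+1$ alternatives. Algorithms for small weight ranges [17] do not help when the range is of order $W$. The recent subquadratic $(\max,+)$-convolution algorithm [2], applied class by class, lowers the exponent 2 slightly. To our knowledge, it was not known whether a dynamic program can beat the exponent 2, or whether class bounds force any exponent above 1.

We answer both questions for two kinds of method. Each may depend in any way on the tree, the weights and the bounds, but not on the objective $p$.

- A *pure dynamic program* [11] is a sequence of operations that ends with the optimal value. Each operation takes the sum or the maximum of two operands, chosen among earlier results, the coefficients $p_v$ and the constant 0. Its size is the number of operations. The recursions just cited from [3, 15] are pure.
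- A *linear formulation* is a linear program with objective $\sum_v p_vx_v$, possibly with additional variables, that has the same optimal value as NKS. Its size is the number of inequalities. Arc-flow models and all other linear extended formulations of the integer hull are of this kind.

Let
$$e_d=2-2^{-d},\qquad\text{so that}\quad e_0=1,\quad e_1=\tfrac32,\quad e_2=\tfrac74,\ \dots$$

**Theorem 1** *For every fixed $d$, each instance of NKS of depth $d$ has a pure dynamic program and a linear formulation of size $O(NW^{e_d})$. Both are correct for all real objectives and can be constructed within the same bound.*

**Theorem 2** *Fix $d\ge1$, $0<\alpha\le2^{-d}$ and $\varepsilon>0$. For every sufficiently large $W$, there is an instance of NKS of depth $d$, with capacity at most $W$, at most $W^\alpha$ variables and all $a_v=0$, for which every linear formulation and every pure dynamic program has size at least $W^{e_d+\alpha-\varepsilon}$. This holds even if they need only be correct for nonnegative profits and nonnegative setup costs. For $d=1$, the instance is one of MBKS.*

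For these methods, the worst-case size for MBKS is therefore $NW^{3/2\pm o(1)}$ when $N=W^\alpha$ and $0<\alpha\le 1/2$. Section 4 shows that the exponent of $W$ is due to the class bounds and not to the setups.

Earlier lower bounds on formulations of knapsack polytopes are stated in terms of the number of items [7, 18, 19]. They concern the standard problem, so they cannot exceed $O(NW)$. Closer in spirit are the polytopes of Kwan, Sauermann and Zhao [13], which have low dimension and need almost as many inequalities as they have vertices.

Our proof borrows Yannakakis' rectangle covers [22], the function $(1-\sum u)^2$ from Fiorini et al. [6], and a decomposition in the style of Göös et al. [8]. Testing many copies of a value in a single digit follows Abboud et al. [1]. Our intersecting families play the role of tangles [20]. The main new ingredients are a covering bound in which each zero-sum constraint counts twice (Proposition 3), and instances in which each level of class bounds doubles the number of digits that can be tested (Section 3.2).

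## 1 The multiple-class binary knapsack with setups

A *table* assigns a value in $\mathbb R\cup\{-\infty\}$ to each capacity consumption $C=0,\dots,W$. Its value at any other argument is $-\infty$. The *unit table* has value 0 at $C=0$ and $-\infty$ elsewhere. We write
$$(V*U)(C)=\max_{M}\{V(C-M)+U(M)\},$$
and $U^{[a,b]}$ for the table that equals $U$ on $[a,b]$ and $-\infty$ elsewhere.

### 1.1 Characterization of a bounded update

Let $U(M)$ be the best profit of a selection of weight exactly $M$ within one class. The table $V*U$ is cheap to compute, because the items can be added to $V$ one at a time. The class bounds call for $V*U^{[a,b]}$ instead, and adding items one at a time loses track of the weight spent in the class.

We recover this information approximately by cutting $V$ into windows of length $\ell$. For $k=0,\ell,2\ell,\dots$, let $V_k(I)=V(k+I)$ for $0\le I<\ell$, and let $V_k$ be $-\infty$ elsewhere. Define
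$$V'_k(C)=\max\{V_k(I)+U(C-I):\ 0\le I<\ell,\ a\le C-I\le b\}. \tag{1}$$
Then $(V*U^{[a,b]})(C)=\max_k V'_k(C-k)$.

**Observation 1** *The value $V'_k(C)$ is $-\infty$ unless $a\le C\le b+\ell-1$. If $a+\ell-1\le C\le b$, it equals $(V_k*U)(C)$.*

Indeed, in the second range every $I\in[0,\ell)$ satisfies $a\le C-I\le b$. The remaining values of $C$ lie in two *borders*, each of length less than $\ell$. This gives the procedure of Table 1.

**Table 1: Computing $V'=V*U^{[a,b]}$, given a routine for $V\mapsto V*U$**

| Step | Action |
|---|---|
| Initialization | Apply the routine to the unit table to obtain $U(0),\dots,U(b)$. Set $V'=-\infty$. Do the next three steps for each $k=0,\ell,2\ell,\ldots\le W$. |
| Interior | If $a+\ell-1\le b$, apply the routine to $V_k$ and read off $V'_k(C)$ for $a+\ell-1\le C\le b$. |
| Borders | For every other $C\in[a,b+\ell-1]$, evaluate (1) term by term. |
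| Merge | For $C\in[a,b+\ell-1]$ with $k+C\le W$, set $V'(k+C)=\max\{V'(k+C),V'_k(C)\}$. |

There are $O(W/\ell)$ windows. Each needs one call of the routine, $O(\ell^2)$ operations for the borders and $O(b+\ell)$ for the merge. We obtain

**Proposition 1** *Let $0\le a\le b\le W$ and $1\le\ell\le W$. Suppose that, for any table $V$, the entries $0,\dots,b$ of $V*U$ can be computed with $t\ge b+1$ sums and maxima. Then $V*U^{[a,b]}$ can be computed with $O\big(\frac W\ell(t+\ell^2)\big)$ sums and maxima.*

### 1.2 A dynamic program for model MBKS

Classes with $n_i=0$ or $b_i=0$ are added in $O((n_i+1)W)$ operations, so assume $n_i\ge1$ and $1\le b_i\le W/w_i$. Let $V^i(C)$ be the best value of a solution on classes $1,\dots,i$ that consumes exactly $C$. Then
$$V^i(C)=\max\{V^{i-1}(C),\ V'(C-s_i)-f_i\},$$
where $V'$ is the bounded update of $V^{i-1}$ by the items of class $i$.

This update splits into $w_i$ independent updates, one for each residue of $C$ modulo $w_i$. Each has capacity $\lfloor W/w_i\rfloor$, item weights $m_{ij}$ and bounds $a_i,b_i$. Bellman's recursion gives $t=O(n_ib_i)$. Taking $\ell=\min\{b_i,\lceil\sqrt{n_ib_i}\,\rceil\}$ in Proposition 1, and then using the Cauchy–Schwarz inequality, yields

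**Proposition 2** *MBKS is solved by a pure dynamic program with*
$$O\Big(NW+W\sum_i\sqrt{n_ib_i}\Big)\subseteq O\big(NW+\sqrt{nN}\,W^{3/2}\big)$$
*operations.*

## 2 The nested knapsack with setups

### 2.1 Dynamic programming recursion

We may assume $b_v\le W$. For a class or root $v$, let $U_v(M)$ be the best value of its strict descendants when $x_v=1$ and $\operatorname{load}(v)=M$. The bounds of $v$ itself are ignored, and those of its descendants are enforced. The optimal value is $\max_M U_{\rm root}(M)$.

To compute $V*U_v$, take the children $u$ of $v$ in turn and replace $V(C)$ by
$$
\begin{cases}
\max\{V(C),\ V(C-s_u)+p_u\} & \text{if $u$ is an item},\\
\max\{V(C),\ (V*U_u^{[a_u,b_u]})(C-s_u)+p_u\} & \text{if $u$ is a class}.
\end{cases}\tag{2}
$$

Suppose that $v$ has $N_v$ strict descendants, with at most $j$ classes on any path strictly below $v$. We show by induction on $j$ that $V*U_v$ takes $O(N_vW^{e_j})$ operations. An item costs $O(W)$, which settles $j=0$. For a class $u$, apply Proposition 1 with $t=O((N_u+1)W^{e_{j-1}})$ and $\ell=\lceil W^{e_{j-1}/2}\rceil$. The cost is
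$$O\big((N_u+1)\,W^{1+e_{j-1}/2}\big)=O\big((N_u+1)\,W^{e_j}\big),$$
and summing over the children completes the induction.

Whether an entry is $-\infty$ does not depend on $p$, so such entries can be deleted from the program. This proves the first half of Theorem 1.

### 2.2 From dynamic programs to linear formulations

The second half follows from a known fact (see [9, 14]), whose proof we recall.

**Observation 2** *A pure dynamic program of size $s$ yields a linear formulation of size at most $2s$ that has the same value for every $p$.*

Give each input and each operation a variable $g$, and fix the inputs by equations. Write $g=g'+g''$ for a sum, and $g\ge g'$, $g\ge g''$ for a maximum. The minimum of the last variable is the output of the program. In the dual linear program, the constraints do not involve $p$, and the only inequalities are at most $2s$ sign constraints. The dual objective is $\sum_v p_vx_v$, where $x_v$ is the multiplier of the equation that fixes input $p_v$.

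This completes the proof of Theorem 1. It also shows that Theorem 2 need only be proved for linear formulations.

## 3 Lower bounds for the nested knapsack with setups

The idea is to read weights as numbers with $L$ digits. A class bound tests the leading digits of the load of its class. We use this test to verify as many digits of data, which the class writes in lower positions. The subclasses then test all these positions together, so the tested range doubles at each level.

After $d$ levels, all but a fraction $2^{-d}$ of the digits carry data that must sum to a prescribed value. Each such digit contributes twice to the exponent, and the others contribute once. Section 3.1 makes this count precise, and Sections 3.2 and 3.3 realize it on a face of the integer hull.

### 3.1 A covering bound

Let $r$ be a prime, $\mathbb F=\mathbb F_r$, $G=\mathbb F^m$ and $q=r^m$. Only $m$ will grow.

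Consider a finite family of *blocks*. Each block $B$ has a set $O_B$ of at most $c$ *owners*, where $c\ge2$. A block is either *free*, with one owner, or *balanced*, with at least two. A *cell* is a pair $(B,o)$ with $o\in O_B$.

A *configuration* $\omega$ gives each cell a value $\omega_{B,o}\in G$, subject to $\sum_o\omega_{B,o}=0$ in every balanced block. Let $\Omega$ be the set of configurations and $D$ the number of cells, and put
$$\rho=\#\{\text{free blocks}\}+2\,\#\{\text{balanced blocks}\}.$$

We are also given a reflexive and symmetric relation on cells, called *joint visibility*. A real function on $\Omega$ is *local* if it is a sum of functions that each depend only on two jointly visible cells.

Finally, each block has a set $Z_B$ of nonzero vectors of $\mathbb F^{O_B}$, called *patterns*. For a free block, $Z_B=\{(1)\}$. Let $Z$ be the disjoint union of the $Z_B$. We require:

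- **(P1)** The entries of a pattern of a balanced block sum to zero, and the entries in a nonempty proper subset of its support never do.
- **(P2)** For every balanced block $B$ and every $\lambda\in\mathbb F^{O_B}$, some $z\in Z_B$ has $\lambda\cdot z=0$.
- **(P3)** For any $z,z'\in Z$, some cell in the support of $z$ and some cell in the support of $z'$ are jointly visible.

A *positive rectangle* is a product $\Psi\times F$, where $\Psi$ is a set of functions, $F\subseteq\Omega$, and $\psi(\omega)>0$ for all $\psi\in\Psi$ and $\omega\in F$.

**Proposition 3** *Under (P1)–(P3), there is $\kappa>0$, independent of $m$, with the following property. For every $\Omega'\subseteq\Omega$, at least*
$$\kappa\,\frac{|\Omega'|}{|\Omega|}\,q^{\rho-1}$$
*positive rectangles are needed to cover all pairs $(\psi,\omega)$ in which $\psi$ is local and nonnegative, $\omega\in\Omega'$ and $\psi(\omega)>0$.*

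**Proof:** Put $\delta=1/D$, $h=\rho D$, $J=ch+1$ and $Y=J|Z|$. A *step* is a pair $(z,j)$ with $z\in Z$ and $1\le j\le J$, and it belongs to the block of $z$. For each of the $Y$ steps, independently choose a uniformly random linear map $\varphi_{z,j}:G\to\mathbb F$.

*Part 1: a random nonnegative local function.* Let $z\in Z_B$ and $o\in O_B$. In a configuration $\omega$, we call the cell $(B,o)$

- *$z$-silent* if $\varphi_{z,j}(\omega_{B,o})=0$ for all but at most $h$ indices $j$;
- *$z$-active* if $z_o\ne0$ and $\varphi_{z,j}(\omega_{B,o})=z_o$ for all but at most $h$ indices $j$;
- *$z$-faulty* otherwise.

The first two cases are exclusive because $J>2h$.

Suppose that no cell of $B$ is $z$-faulty. Since $J>ch$, some index $j$ is exceptional for no cell. If $B$ is balanced, applying $\varphi_{z,j}$ to $\sum_o\omega_{B,o}=0$ shows that the $z_o$ of the active cells sum to zero. By (P1), the active cells form either the empty set or the whole support of $z$. This is trivially true for a free block as well. Put $u_z=0$ in the first case and $u_z=1$ in the second.

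For each $z$, fix a cell in its support, and let $A_z$ indicate that this cell is $z$-active. For each ordered pair $z\ne z'$, fix two cells as in (P3), and let $A_{zz'}$ indicate that the first is $z$-active and the second is $z'$-active. Let $X$ count the pairs formed by a pattern $z$ and a $z$-faulty cell. The function
$$\psi=1-\sum_zA_z+\sum_{z\ne z'}A_{zz'}+|Z|\,X$$
is local. If $X\ge1$, then $\psi\ge1$. If $X=0$, then $\psi=(1-\sum_zu_z)^2$. Hence $\psi$ is nonnegative.

Call $\omega$ *null* if the map of every step vanishes on the values of all cells of its block. A null configuration has $\psi(\omega)=1$. Any given $\omega$ is null with probability at least $r^{-cY}$.

*Part 2: regular sets.* For $\lambda\in\mathbb F^{O_B}$, write $\lambda\cdot\omega_B=\sum_o\lambda_o\omega_{B,o}\in G$. For a nonempty $F\subseteq\Omega$, let $C_B(F)$ be the subspace of those $\lambda$ for which $\lambda\cdot\omega_B$ is constant on $F$. Call $F$ *regular* if, for every $B$ and every $\lambda\notin C_B(F)$, no value of $\lambda\cdot\omega_B$ is taken by more than $q^{-\delta}|F|$ members of $F$.

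If $F$ is not regular, restrict it to an offending value. This increases $\sum_B\dim C_B(F)$, which is at most $D$. So every nonempty $F$ has a regular subset of size at least $q^{-\delta D}|F|=|F|/q$.

Call a set *large* if it has more than $q^{-\rho}|\Omega|$ members. By repeated extraction, every subset of $\Omega$ splits into large regular sets and a remainder of size at most $q^{1-\rho}|\Omega|$.

Let $F$ be large and regular, and write $C_B=C_B(F)$. We have
$$|F|\le q^{D-\sum_B\dim C_B},\qquad |\Omega|=q^{D-\#\{\text{balanced blocks}\}}.$$
If $\dim C_B\ge1$ for all free blocks and $\dim C_B\ge3$ for all balanced blocks, then $|F|\le q^{-\rho}|\Omega|$, a contradiction. So either some free block has $C_B=\{0\}$, or some balanced block has $\dim C_B\le2$. In the latter case, $C_B$ is spanned by the all-ones vector and one vector $\lambda$, and we use (P1) and (P2). In both cases, some block $B$ has a pattern $z^*$ orthogonal to $C_B$.

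*Part 3: large regular sets contain zeros.* We claim that, for $F$ as above,
$$\Pr[F\text{ contains a null configuration but no zero of }\psi]\le\kappa' q^{-\rho},\tag{3}$$
where $\kappa'$ is independent of $m$ and $F$.

Reveal the maps one at a time, as $\varphi_1,\dots,\varphi_Y$. The *target* $\tau$ of a step $(z,j)$ is $z^*$ if $z=z^*$, and the zero vector otherwise. It is orthogonal to $C_B$, where $B$ is the block of the step.

Put $\eta=r^{-c}/2$ and $F_0=F$. Step $i$ *succeeds* if at least a fraction $\eta$ of the $\omega\in F_{i-1}$ satisfy $\varphi_i(\omega_{B,o})=\tau_o$ for all $o\in O_B$. In that case, $F_i$ is the set of these $\omega$. Otherwise, $F_i=F_{i-1}$. Thus $F_i$ depends only on $\varphi_1,\dots,\varphi_i$, and $|F_i|\ge\eta^Y|F|$.

Let $\theta$ be a nontrivial additive character of $\mathbb F$, and put
$$\beta_i(\lambda)=\frac1{|F_{i-1}|}\sum_{\omega\in F_{i-1}}\theta\big(\varphi_i(\lambda\cdot\omega_B)\big).$$
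Call step $i$ *bad* if $|\beta_i(\lambda)|>\eta$ for some $\lambda\notin C_B$.

Given the earlier maps, the expectation of $|\beta_i(\lambda)|^2$ is the probability that two independent uniform members of $F_{i-1}$ give the same value to $\lambda\cdot\omega_B$. For $\lambda\notin C_B$, regularity of $F$ bounds this by $\eta^{-Y}q^{-\delta}$. By Markov's inequality and a union bound, step $i$ is bad with conditional probability at most $r^c\eta^{-Y-2}q^{-\delta}$. Since $\delta(h+1)>\rho$,
$$\Pr[\text{more than } h \text{ steps are bad}]\le 2^Y\big(r^c\eta^{-Y-2}q^{-\delta}\big)^{h+1}\le\kappa'q^{-\rho}.$$

Now suppose that $F$ contains a null configuration. For $\lambda\in C_B$, the value $\varphi_i(\lambda\cdot\omega_B)$ is then zero throughout $F$. Hence $\beta_i(\lambda)=1$, and also $\lambda\cdot\tau=0$. If step $i$ is not bad, Fourier inversion shows that the fraction of $F_{i-1}$ meeting the target is
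$$r^{-|O_B|}\sum_\lambda\theta(-\lambda\cdot\tau)\,\beta_i(\lambda)\ \ge\ r^{-|O_B|}-\eta\ \ge\ \eta .$$
So every step that is not bad succeeds.

If at most $h$ steps are bad, any $\omega\in F_Y$ therefore meets all but at most $h$ targets. It has $X=0$, $u_{z^*}=1$ and $u_z=0$ for $z\ne z^*$. Hence $\psi(\omega)=0$, which proves (3).

*Part 4: counting.* Take a cover by $M$ positive rectangles, with column sets $E_1,\dots,E_M$. Every null $\omega\in\Omega'$ lies in some $E_k$ on which $\psi$ has no zero. Take expectations, split each $E_k$ as in Part 2, and apply (3) to its regular pieces:
$$r^{-cY}|\Omega'|\le\sum_{k=1}^M\sum_{\omega\in E_k}\Pr[\omega\text{ is null and }\psi\text{ has no zero on }E_k]\le M\big(q^{1-\rho}+\kappa'q^{-\rho}\big)|\Omega| .$$
The bound on $M$ follows. ∎

### 3.2 The instances

Fix $d\ge1$ and integers $K,K'$ with $0\le K'\le K-3$. Put
$$L=2^dK,\qquad k_0=K-K',\qquad k_t=2^{t-1}K\quad(1\le t\le d+1),\qquad c_t=k_t^2 .$$

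**Sites and blocks.** Consider an auxiliary tree whose nodes we call *sites*. A site at level $t\le d$ has one child for each *index* $(i,j)\in\{1,\dots,k_t\}^2$. Let $\mathcal T_t$ be the set of sites at level $t$, and let $c=|\mathcal T_{d+1}|$. Fix a prime $r>\max\{2^c,c^L\}$. The blocks are:

- a free block $(0,i)$, owned by the root site, for $1\le i\le k_0$;
- a balanced block $(t,i)$, with owners $\mathcal T_t$, for $1\le t\le d$ and $1\le i\le k_t$;
- a balanced block $(*,i)$, with owners $\mathcal T_1$, for $1\le i\le K'$.

There are $L-k_0$ balanced blocks, so
$$\rho=2L-K+K'.\tag{4}$$

Let $\pi$ be the child with index $(i,j)$ of a site $\pi'\in\mathcal T_t$. Its *label* in $\omega$ is the pair $(\omega_{(t,i),\pi'},\,\omega_{(t,j),\pi'})$. When $t=0$, the label also lists the $K'$ values $\omega_{(*,l),\pi}$. A leaf site *sees* the cells that occur in its own label or in the label of an ancestor. Two cells are jointly visible if some leaf site sees both.

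**Observation 3** *These blocks admit patterns that satisfy (P1)–(P3).*

**Proof:** Let $X_i$ be the set of indices that have $i$ as a coordinate. Any two sets $X_i$ meet, and no three distinct ones have a common element.

Let $\mathcal I_0=\{\mathcal T_0\}$. Given $\mathcal I_t$, the sets $S\times X_i\subseteq\mathcal T_{t+1}$ with $S\in\mathcal I_t$ and $1\le i\le k_t$ pairwise intersect. Extend them to a maximal family $\mathcal I_{t+1}$ of pairwise intersecting subsets of $\mathcal T_{t+1}$.

By maximality, $\mathcal I_{t+1}$ is closed under supersets. It also contains one of any two complementary sets: otherwise each of the two would be disjoint from a member, and those two members would be disjoint. It contains no singleton, since a singleton cannot meet $S\times X_1$, $S\times X_2$ and $S\times X_3$.

For a balanced block with owners $\mathcal T_t$, take as patterns all vectors that satisfy (P1) and whose support is in $\mathcal I_t$. To check (P2), let $\lambda\in\mathbb F^{\mathcal T_t}$.

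If $\lambda$ takes at most two values, it is constant on some $S\in\mathcal I_t$, and $2\le|S|<r$. The vector with entries $1,\dots,1,1-|S|$ on $S$ and zero elsewhere is then a pattern orthogonal to $\lambda$.

If $\lambda$ takes at least three values, the span of $\mathbf 1$ and $\lambda$ contains the indicator of no nonempty proper set $A\subset\mathcal T_t$. Each equation $\sum_{o\in A}z_o=0$ therefore holds on a fraction $1/r$ of the space $\{\mathbf 1,\lambda\}^\perp$. Since $r>2^c$, some $z$ in this space satisfies none of them. It has full support and is a pattern.

For (P3), note that if $S\in\mathcal I_t$, then the set of children of sites of $S$ is in $\mathcal I_{t+1}$. Consider a pattern with support $S$. The leaf sites that see one of its cells are those at or below $S\times X_i$ for a block $(t,i)$, and those below $S$ for a block $(*,i)$. In either case, they form a member of $\mathcal I_{d+1}$. Any two members intersect. ∎

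**The knapsack tree.** A node at level $t\le d$ has one child for each index $(i,j)\in\{1,\dots,k_t\}^2$ and each possible label. The possible labels are $(g,g')\in G^2$ for $t\ge1$, and $(g,g',g_1,\dots,g_{K'})\in G^{2+K'}$ for $t=0$. The nodes at levels $1,\dots,d$ are classes, and those at level $d+1$ are items. The indices on the path to a node determine its site. From here on, implied constants are independent of $m$. We have
$$N=O(q^{2d+2+K'}).\tag{5}$$

**Digits.** Encode $g\in G$ by the integer $\langle g\rangle$ whose digits in base $cr$ are the coordinates of $g$, taken in $\{0,\dots,r-1\}$. Put $R=(cr)^m$. A sum of at most $c$ encodings is less than $R$, and it determines the corresponding sum in $G$.

Let $H_t=R^{L-k_t}$ for $0\le t\le d+1$. Then $H_0=R^{K'}H_1$, $H_t=R^{k_t}H_{t+1}$ for $1\le t\le d$, and $H_{d+1}=1$. Give the balanced blocks the place values
$$\operatorname{pl}(t,i)=H_{t+1}R^{i-1}<H_t,\qquad \operatorname{pl}(*,i)=H_1R^{i-1}<H_0 .$$
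These are distinct powers of $R$.

Let $u$ be a child of a node at level $t$, with index $(i,j)$ and label $(g,g',\dots)$. Write $[i=j]$ for the indicator of $i=j$, and define
$$\operatorname{chk}(u)=H_t\Big(\langle g\rangle R^{i-1}+\langle g'\rangle R^{j-1}-2k_t\,[i=j]\,\langle g\rangle R^{i-1}\Big),$$
$$\operatorname{out}(u)=\begin{cases}\sum_{l}\langle g_l\rangle\operatorname{pl}(*,l)& \text{if } t=0,\\ [i=j]\,\langle g\rangle\operatorname{pl}(t,i)&\text{if } t\ge1.\end{cases}$$
Since $2k_t\le c$, we have $|\operatorname{chk}(u)|<R^L$. Also $0\le\operatorname{out}(u)<R^L$.

**Weights and bounds.** Number the indices of the children of a level-$t$ node as $l=1,\dots,c_t$. Let $\sigma_l=(c+1)^{c+1}+(c+1)^l$ and $S_t=\sum_{l\le c_t}\sigma_l$.

A multiset of indices with $\sigma$-sum at most $S_t$ has at most $c_t$ members, because of the leading terms. If the sum equals $S_t$, uniqueness of expansions in base $c+1$ shows that every index occurs exactly once. We write $\sigma(u)$ for the value attached to the index of $u$.

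Put $T_{d+1}=0$ and, for $t=d,\dots,0$,
$$\Lambda_t=c_t(R^L+T_{t+1})+R^L,\qquad T_t=\Lambda_tS_t+c_t(R^L+T_{t+1}).$$
A child $u$ of a level-$t$ node has weight
$$s_u=\Lambda_t\,\sigma(u)+R^L+\operatorname{chk}(u)+\operatorname{out}(u).$$
A class $v$ at level $t$ has $a_v=0$ and $b_v=T_t+H_t-1$.

It remains to choose the capacity. For a balanced block $B$, the integer $\sum_o\langle\omega_{B,o}\rangle$ takes at most $c^m$ values on $\Omega$, since each coordinate sum is one of $0,r,\dots,(c-1)r$. Hence there are integers $\tau_B<R$ such that the set
$$\Omega'=\Big\{\omega\in\Omega:\ \sum_o\langle\omega_{B,o}\rangle=\tau_B\text{ for all balanced }B\Big\}$$
satisfies
$$|\Omega'|\ge c^{-mL}|\Omega|\ge|\Omega|/q.\tag{6}$$
The capacity is $W_m=T_0+\sum_B\tau_B\operatorname{pl}(B)$. It is at most $T_0+H_0-1$, and it exceeds every weight and every class bound. Moreover,
$$W_m=O(R^L)=O(q^{L+1}).\tag{7}$$

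### 3.3 Characterization of a face

Let $P$ be the convex hull of the feasible solutions. For $\omega\in\Omega'$, let $x(\omega)$ select one node at each site, namely the node whose label and whose ancestors' labels are those given by $\omega$.

**Proposition 4** *The set $\Phi=\operatorname{conv}\{x(\omega):\omega\in\Omega'\}$ is a face of $P$. It is the set of maximizers of an objective with strictly positive profits and strictly positive setup costs. For every local function $\psi$, some linear function takes the value $\psi(\omega)$ at $x(\omega)$ for all $\omega\in\Omega'$.*

**Proof:** We pass to smaller faces in four stages. Every selected node $v$ at level $t\le d$, the root included, satisfies
$$\operatorname{load}(v)\le T_t+H_t-1<\Lambda_t(S_t+1).\tag{8}$$

*(i) One node per site.* Each child $u$ of $v$ has $s_u\ge\Lambda_t\sigma(u)$. By (8), the inequalities
$$\sum_{u\text{ child of }v}\sigma(u)x_u\le S_tx_v\qquad\text{and}\qquad\sum_{u\text{ child of }v}x_u\le c_tx_v\tag{9}$$
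are valid for $P$. Impose equality in the first one for all $v$. Every selected node at level at most $d$ then has exactly one selected child of each index. In particular, the second inequality is tight too.

*(ii) The tests hold.* Let $\Delta(v)=\sum_{u\text{ child of }v}\operatorname{chk}(u)x_u$. Let $\operatorname{low}(v)$ be the sum of $\operatorname{out}(u)$ over the selected strict descendants $u$ of $v$. If $v$ is at level $t$, only place values below $H_t$ occur in this sum, each with at most $c$ encodings. Hence $0\le\operatorname{low}(v)<H_t$.

Suppose that $\Delta$ vanishes at all levels greater than $t$. By induction from the leaves, every selected $v$ at level $t$ satisfies
$$\operatorname{load}(v)=T_t+\Delta(v)+\operatorname{low}(v).\tag{10}$$
Since $H_t$ divides $\Delta(v)$, (8) gives $\Delta(v)\le0$. If $v$ is not selected, then $\Delta(v)=0$. So, for $t=d,\dots,0$ in turn, imposing $\Delta(v)=0$ at level $t$ defines a face of the previous face.

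*(iii) The copies agree.* Fix a selected $v$ at level $t$ and $1\le i\le k_t$. The labels of its selected children contain $2k_t$ entries that stand for $i$. They are the first entries of the children $(i,\cdot)$ and the second entries of the children $(\cdot,i)$. Let $\xi_1,\dots,\xi_{2k_t}$ be their encodings, and let $\xi$ encode the first entry of the child $(i,i)$.

The coefficient of $H_tR^{i-1}$ in $\Delta(v)$ is $\sum_l\xi_l-2k_t\xi$, which lies strictly between $-R$ and $R$. Since $\Delta(v)=0$, all these coefficients vanish. Therefore
$$\sum_l\xi_l^2-2k_t\xi^2=\sum_l(\xi_l-\xi)^2\ge0 .$$
The left side is a linear function of the variables of the children of $v$, and it is zero when $v$ is not selected. Imposing equality for all $v$ and $i$ gives a face on which all copies agree. The selected labels then come from a single assignment $\omega$ of values to the cells.

*(iv) The knapsack is full.* By (10),
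$$\operatorname{load}(\text{root})=T_0+\sum_B\operatorname{pl}(B)\sum_o\langle\omega_{B,o}\rangle ,$$
where $B$ ranges over the balanced blocks. Impose $\operatorname{load}(\text{root})=W_m$. Then $\sum_o\langle\omega_{B,o}\rangle=\tau_B$ for each $B$. This implies $\sum_o\omega_{B,o}=0$, so $\omega\in\Omega'$.

Conversely, let $\omega\in\Omega'$. In $x(\omega)$ all $\Delta(v)$ vanish, so (10) shows that $x(\omega)$ is feasible. It meets all the equalities imposed above. Hence $\Phi$ is a face.

Let $p^\circ$ be an objective whose set of maximizers is $\Phi$. For each $v$ at level $t\le d$, add $\mu_t(\sum_{u\text{ child of }v}x_u-c_tx_v)$ to it, with $\mu_t>0$. By (9), these terms are nonpositive on $P$, and they vanish on $\Phi$. So the maximizers do not change. An item now has coefficient $p^\circ_u+\mu_d$, and a class at level $t$ has coefficient $p^\circ_v+\mu_{t-1}-c_t\mu_t$. If $\mu_0,\dots,\mu_d$ increase fast enough, the former are positive and the latter negative.

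Finally, consider a function of two cells seen by a leaf site $\pi$. In $x(\omega)$, exactly one item of site $\pi$ is selected, and that item determines the values of both cells. The function is therefore a linear combination of the variables of the items of site $\pi$. ∎

### 3.4 Proof of Theorem 2

Take a linear formulation of size $M$ that is correct for nonnegative profits and setup costs. Let $Q$ be its feasible region, and let $p^*$ be the objective of Proposition 4.

The polytope $P$ and the projection of $Q$ have the same support function in a neighborhood of $p^*$. The subdifferential of a support function at $p^*$ is the set of maximizers of $p^*$. Hence the face $Q^*$ of $Q$ that maximizes $p^*$ projects onto $\Phi$. Choose a point of $Q^*$ above each $x(\omega)$.

By Proposition 4, a nonnegative local function gives a linear function that is nonnegative on $Q^*$. By Farkas' lemma, this function coincides on $Q^*$ with a nonnegative combination of the $M$ slacks and the constant 1. As in [22], each of these $M+1$ terms defines a positive rectangle. It consists of the functions that give the term a positive multiplier and the configurations at which the term is positive. These rectangles cover all positive pairs. Observation 3, Proposition 3 and (6) give
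$$M+1\ge\kappa\,q^{\rho-2}.\tag{11}$$

Now take $K$ large and $K'=\lfloor\alpha L\rfloor-2d-3$. Since $0<\alpha L\le K$, we have $0\le K'\le K-3$. By (4),
$$\rho-2\ge(e_d+\alpha)L-2d-6 .$$

By (7), there is a constant $C\ge1$ with $W_m\le Cq^{L+1}$. Given $W$, take the largest $m$ with $Cq^{L+1}\le W$. The capacity is then at most $W$, and $q=\Theta(W^{1/(L+1)})$. By (5), $N=O(q^{\alpha L-1})$, which is at most $W^\alpha$ for large $W$. By (11),
$$M=\Omega\Big(W^{\frac{(e_d+\alpha)L-2d-6}{L+1}}\Big).$$
Choose $K$ so that this exponent exceeds $e_d+\alpha-\varepsilon/2$. For large $W$, we get $M\ge2W^{e_d+\alpha-\varepsilon}$. Observation 2 gives the bound for pure dynamic programs.

For $d=1$, every item lies in a class, so the instance is one of MBKS with all $w_i=1$. ∎

## 4 Extensions to other models and algorithms

### 4.1 The nested knapsack without setups

Setups alone do not raise the exponent. If all $a_v=0$ and $b_v=W$, recursion (2) needs no windows and takes $O(NW)$ operations at any depth, as in [10].

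Class bounds alone do raise it. In the model *without setups*, only items have variables, and the only constraints are upper bounds on the weight selected in each class and in the knapsack. For $d=1$, this is the model of [21]. The upper bound of Theorem 1 applies to it.

**Proposition 5** *Fix $d\ge1$ and $\varepsilon>0$. For every sufficiently large $W$, there is an instance without setups of depth $d$, with capacity at most $W$ and at most $W^\varepsilon$ items, for which every linear formulation and every pure dynamic program has size at least $W^{e_d-\varepsilon}$. This holds even if they need only be correct for nonnegative profits.*

**Proof:** Start from an instance of Section 3.2, with $N$ variables and capacity $W_m$. Put $\Gamma=(dN+2)W_m$.

Define a *volume* $\nu_v$ for each node. It is 1 for an item, $c_d$ for a class at level $d$, and the sum of the volumes of the children for any other node. Let $E_v$ be the sum of the setup weights of all classes in the subtree of $v$, including $v$ itself if it is a class.

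In the new instance, an old item $u$ has weight $\Gamma+s_u$. Each class $v$ receives one new item, its *filler*, of volume $\nu_v$ and weight $\Gamma\nu_v-E_v$. The bound of class $v$ is $\Gamma\nu_v+b_v-E_v+s_v$, and the capacity is $\Gamma\nu_{\rm root}+W_m-E_{\rm root}$. There are $N$ items, and the capacity is $O(N^2W_m)$.

The weight of any selection is at least $\Gamma$ times its volume, minus $dNW_m$. So the volume selected inside $v$ is at most $\nu_v$, for every class and for the root. Consider the face on which the total volume is $\nu_{\rm root}$. On it, every class at level 1 has full volume.

A class of full volume either contains its filler and nothing else, or does not contain its filler. Call it *open* in the second case. All subclasses of an open class have full volume, and an open class at level $d$ holds exactly $c_d$ old items. Set $x_v=1$ for the open classes and $x_v=0$ for the others. Then $x_v$ equals 1 minus the number of selected fillers of $v$ and its ancestors, so this map is affine.

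By induction from level $d$, an open class has weight $\Gamma\nu_v+\operatorname{load}(v)-E_v+s_v$. The total weight is $\Gamma\nu_{\rm root}+\operatorname{load}(\text{root})-E_{\rm root}$. The new bounds are thus equivalent to the old ones, and a filler alone satisfies the bound of its class. The face therefore maps onto the face of $P$ on which the second inequality of (9) is tight at level $d$. Consequently, $\Phi$ is an affine image of a face of the new integer hull.

Let $Q$ be a formulation of size $M$ that is correct for nonnegative profits. The new hull is down-monotone, so it equals $\{x:0\le x\le x'\text{ for some }x'\text{ in the projection of }Q\}$. Hence $\Phi$ is the projection of a polyhedron with $M+2N$ inequalities, and (11) holds with $M+2N$ in place of $M$.

Choose the parameters as in Section 3.4, with $\lfloor W^{1/(1+3\alpha)}\rfloor$ in place of $W$. The new capacity is then at most $W$ for large $W$. The lower bound has an exponent arbitrarily close to $(e_d+\alpha)/(1+3\alpha)$. Taking $\alpha$ small enough finishes the proof. ∎

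Letting $d$ grow shows that, with unrestricted nesting, no bound $N^{O(1)}W^{2-\varepsilon}$ holds for either kind of method.

### 4.2 The multiple-class integer knapsack with setups

In the integer model MIKS of [15], up to $u_{ij}$ copies of item $(i,j)$ may be selected. The usual binary splitting replaces this item by $\lceil\log_2(u_{ij}+1)\rceil$ binary items of the same class. Proposition 2 then applies, with $n_i$ and $N$ counted after splitting. Since MBKS is a special case of MIKS, the lower bound of Theorem 2 for $d=1$ also applies.

### 4.3 Algorithms based on fast convolution

Each border in Table 1 involves $\ell$ entries of $V$ and fewer than $2\ell$ consecutive entries of $U^{[a,b]}$. It can therefore be obtained from one $(\max,+)$-convolution of length $2\ell$.

**Proposition 6** *Suppose that the $(\max,+)$-convolution of two sequences of $\ell$ polynomially bounded integers takes $O(\ell^\gamma)$ time, where $1<\gamma\le2$. If $N$ and the objective coefficients are integers of absolute value $W^{O(1)}$, then NKS of fixed depth $d$ is solved in $O(NW^{e_d(\gamma)})$ time, where*
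$$e_d(\gamma)=\gamma-(\gamma-1)(1-1/\gamma)^d .$$

**Proof:** Repeat the induction of Section 2.1 with $\ell^\gamma$ in place of $\ell^2$ and with $\ell=\lceil W^{e_{j-1}(\gamma)/\gamma}\rceil$. Since $1\le e_{j-1}(\gamma)\le\gamma$, we have $\sqrt W\le\ell\le W$. All finite entries are thus polynomially bounded in $\ell$, and $-\infty$ can be represented by a large negative integer. The exponents satisfy $e_0(\gamma)=1$ and $e_j(\gamma)=1+(1-1/\gamma)e_{j-1}(\gamma)$, which solves to the stated formula. ∎

Alman and Vassilevska Williams [2] show that the hypothesis holds for some $\gamma<2$. The recurrence then gives $e_d(\gamma)<e_d$ for all $d\ge1$. For MBKS, the time is $O(NW^{2-1/\gamma})$. On the instances of Theorem 2, with $\varepsilon$ small and polynomially bounded integer objectives, this running time is polynomially smaller than the size of any linear formulation.

## 5 Conclusion

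For pure dynamic programs and linear formulations, the thesis of [15] holds for setups and fails for class bounds. One level of class bounds raises the exponent of the capacity from 1 to exactly $3/2$. Each further level halves the remaining distance to 2.

The lower bounds are asymptotic, and their constants are very large. The instances use general multiplicities, so they say nothing about the special case $m_{ij}=2^{j-1}$ that comes from cutting stock. The procedure of Table 1 is elementary, but we have not tested it numerically. We leave open the exact dependence on $N$ when $N>W^{2^{-d}}$ or when there are no setups, and whether semidefinite formulations can be smaller.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

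[3] R. Bellman. *Dynamic Programming*. Princeton University Press, 1957.

[4] E.D. Chajakis and M. Guignard. Exact algorithms for the setup knapsack problem. *INFOR*, 32(3):124–142, 1994.

[5] K. Dudziński and S. Walukiewicz. Exact methods for the knapsack problem and its generalizations. *European Journal of Operational Research*, 28:3–21, 1987.

[6] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[7] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1), 2018.

[8] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5), 2016.

[9] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

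[10] D.S. Johnson and K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research*, 8:1–14, 1983.

[11] S. Jukna. Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems*, 57, 2015.

[12] S. Kumabe, T. Maehara, and R. Sin'ya. Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. arXiv:1807.04942, 2018.

[13] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022.

[14] R.K. Martin, R.L. Rardin, and B.A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research*, 38:127–138, 1990.

[15] S. Michel, N. Perrot, and F. Vanderbeck. Knapsack problems with setups. *European Journal of Operational Research*, 196:909–918, 2009.

[16] D. Patel, A. Khan, and A. Louis. Group fairness for knapsack problems. *Proceedings of AAMAS*, 2021.

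[17] J. Pawlewicz. Multiple-choice knapsack with small items. *Proceedings of ESA*, 2026. arXiv:2611.15780.

[18] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[19] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41, 2013.

[20] N. Robertson and P.D. Seymour. Graph minors X: Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52:153–190, 1991.

[21] F. Vanderbeck. Extending Dantzig's bound to the bounded multiple-class binary knapsack problem. *Mathematical Programming*, 94:125–136, 2002.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
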